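# Acceleration and Noise Trade-off in Linear Stochastic Approximation with Complex Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation and gradient play in quadratic games both solve a nonsymmetric linear equation from noisy evaluations. Without noise, the best convergence rate is given by the Green function of the set that contains the spectrum. We determine the corresponding sample complexity under additive and multiplicative noise, for connected spectral sets. Our lower bound holds for all randomized adaptive algorithms. A momentum method matches it up to a polylogarithmic factor in general, and up to constants for every set in the right half-plane. For those sets, the costs of conditioning and of noise add, so full acceleration is compatible with optimal sample use. For other sets the two costs can interact. For sectors the transition occurs at half-angle $3\pi/4$. For $1$-Lipschitz, $\rho$-cohypomonotone operators, noise raises the cost from $(1-\rho)^{-1}$ to $(1-\rho)^{-3/2}$. For contractions with multiplicative noise, we compute the minimax risk exactly at every sample size.

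## 1 Introduction

Linear stochastic approximation solves an equation $A(x-x^*)=0$ from unbiased evaluations of its left side. In temporal difference learning and in games, $A$ is not symmetric and its eigenvalues fill a region $K$ of the complex plane. Two difficulties then arise, conditioning and noise, and each is well understood alone.

With exact evaluations, reaching squared error $\varepsilon$ takes order $g^{-1}\log(1/\varepsilon)$ steps. Here $g=G(0)$, and $G$ is the Green function of the complement of $K$. This formula describes how much momentum can gain for each spectral shape.

Now suppose that an evaluation at $x$ has variance $\sigma^2+\tau^2\|x-x^*\|^2$. The second term appears whenever the matrix itself is sampled. Even a single eigenvalue of modulus $\mu$ then costs order $(\tau^2/\mu^2)\log(1/\varepsilon)+\sigma^2/(\mu^2\varepsilon)$ samples.

Can one algorithm pay only the sum of the two costs? If it cannot, which property of $K$ sets the price? To our knowledge, these questions have been answered only for particular classes, such as strongly monotone operators.

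We show that the coefficient of $\log(1/\varepsilon)$ in the sample complexity is, up to a polylogarithmic factor,

$$N=\frac1g\left(1+\tau^2\max_{z\le0,\;G(z)\le1}\frac{G(z)}{\operatorname{dist}(z,K)^2}\right).\tag{1}$$

The choice $z=0$ gives the sum of the two known costs. If $K$ lies in the right half-plane, no other choice is larger by more than a constant, and our bounds match up to constants. If the negative axis passes through a narrow opening of $K$, that opening can determine the sample complexity.

### 1.1 Related work

**Spectral shapes.** Iterations built from conformal maps, and their rates in terms of the Green function, are classical (Niethammer and Varga, 1983; Driscoll et al., 1998). Nemirovsky (1992) proved oracle lower bounds for linear equations. Azizian et al. (2020) used spectral shapes to accelerate smooth games. These works assume exact evaluations.

**Stochastic approximation.** Averaging attains the optimal asymptotic variance (Polyak and Juditsky, 1992; Mou et al., 2020). For $L$-Lipschitz, $\mu$-strongly monotone operators, Kotsalis et al. (2022) handle our noise model with a conditioning term of order $L/\mu$. Li et al. (2022) analyze restarted extragradient for stochastic bilinear games. These bounds do not use the finer shape of the spectrum. Alacaoglu et al. (2024) give upper bounds for cohypomonotone problems throughout the range $\rho L<1$.

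**Momentum and noise.** For symmetric problems, Jain et al. (2018) accelerate stochastic least squares, and Mohammadi et al. (2022) quantify noise amplification for two-step methods. The closest work to our upper bound is Yarotsky (2025). For least squares with power-law spectra, he represents a method by a contour, writes its noise gain as a contour integral, and opens an angle between the contour and the spectrum. We use these ideas with an angle that varies across scales.

**Statistical lower bounds on convergence.** Chen et al. (2018) bound convergence rates by setting the stability of an iteration against a two-point statistical bound. Corollary 2 is an argument of this type. Our perturbation acts on an eigenvalue, and the two-point bound is that of Chapman and Robbins (1951). Revealing a random rotation gradually is a standard way to handle adaptive algorithms; see Chewi et al. (2023).

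### 1.2 Organization of the paper

Section 2 defines the model. Section 3 gives the lower bounds. Section 4 presents the matching method and the consequences for specific classes. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

Norms are Euclidean norms or the induced operator norms. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 2.1 Oracle model and minimax risk

Let $K\subset\mathbb C\setminus\{0\}$ be compact and symmetric under conjugation, and put $\mu=\operatorname{dist}(0,K)$.

**Definition 1.** An *instance* consists of a real square matrix $A$, a vector $x^*$ with $\|x^*\|\le1$, and a random map $\hat F$ such that

$$\|(zI-A)^{-1}\|\le\frac1{\operatorname{dist}(z,K)}\quad\text{for }z\notin K,\tag{2}$$

$$\mathbb E\hat F(x)=A(x-x^*),\qquad \mathbb E\|\hat F(x)-A(x-x^*)\|^2\le\sigma^2+\tau^2\|x-x^*\|^2 .$$

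Condition (2) holds for every normal matrix with spectrum in $K$. It also holds for every matrix, normal or not, whose numerical range lies in $K$.

An algorithm receives independent copies $\hat F_1,\dots,\hat F_n$ in order. At step $t$ it chooses up to $k$ points and then observes $\hat F_t$ at those points. Its queries and its output $\hat x$ are arbitrary measurable functions of the past observations and a random seed. The minimax risk is

$$\mathcal R_n=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\hat x-x^*\|^2,$$

where the supremum includes all dimensions. Let $n(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$. Our lower bounds hold for every fixed $k$, and our upper bounds use $k=1$.

### 2.2 Spectral sets and the Green function

Suppose that $K$ is connected, has more than one point, and has connected complement. Then there is a unique conformal map $f$ from the unit disc onto $(\mathbb C\cup\{\infty\})\setminus K$ with $f(0)=\infty$ and $f^{-1}(0)>0$. The Green function is $G=-\log|f^{-1}|$, extended by zero on $K$. With $g=G(0)$ we have $f(e^{-g})=0$.

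By uniqueness, $f$ commutes with conjugation. Hence it maps $(0,e^{-g}]$ monotonically onto a real half-line. After replacing $A$ by $-A$ if necessary, this half-line is $(-\infty,0]$.

**Definition 2.** A set $K$ as above, with this orientation, is *admissible* if $g\le1$.

The condition $g\le 1$ excludes only very well-conditioned problems. For $0\le j\le J=\lfloor\log_2(1/g)\rfloor$, put

$$r_j=2^jg,\qquad z_j=f(e^{-r_j})\le0,\qquad d_j=\operatorname{dist}(z_j,K),\qquad B_j=2^j/d_j^2 .$$

In particular $z_0=0$ and $B_0=\mu^{-2}$. Our bounds involve

$$B=\max_jB_j,\qquad B^+=\Big(\sum_jB_j^{1/5}\Big)^5,\qquad \Lambda=\sup_{z\le0}\Big(1+\frac{|z|}{\operatorname{dist}(z,K)}\Big)^2 .$$

We always have $B\le B^+\le(J+1)^5B$. The two are comparable when $B_j$ decays geometrically away from a bounded number of peaks.

## 3 Trade-off between convergence rate and noise

### 3.1 Reduction to a scalar statistical problem

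Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. Define

$$\mathcal V_n=\inf_P\max_{\lambda\in K}\mathbb E\,|P(\lambda+\tau\zeta_1,\dots,\lambda+\tau\zeta_n)|^2,$$

where $P$ ranges over complex polynomials that are affine in each variable and satisfy $P(0,\dots,0)=1$. Thus $P$ is a statistic of $n$ noisy observations of an eigenvalue. It should be small when the eigenvalue lies in $K$, while its mean at eigenvalue $0$ is one.

**Theorem 1.** *For every $K$ as in Section 2.1, $\mathcal R_n\ge\mathcal V_n$. More precisely, for every $\eta\in(0,1)$, every algorithm has risk at least $(1-\eta)\mathcal V_n$ on an instance of dimension polynomial in $n$, $k$ and $1/\eta$. In this instance $A$ is normal, $\hat F_t(x)=A_t(x-x^*)$, and $A_t-A$ is symmetric with norm $\tau$.*

**Corollary 2.** *For every $\varepsilon>\mathcal V_n$ there is a polynomial $p$ of degree at most $n$ with $p(0)=1$ and $|p|^2\le\varepsilon$ on $K$. If $\tau>0$, it also satisfies*

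$$|p(z)|^2\le\varepsilon\Big(1+\frac{\operatorname{dist}(z,K)^2}{\tau^2}\Big)^n\qquad\text{for all }z\in\mathbb C.\tag{3}$$

Fast convergence requires $p$ to grow quickly between $K$ and the origin. Inequality (3) is a stability requirement: $p$ must stay small when an eigenvalue moves by $\tau/\sqrt n$ in any complex direction. The proofs are in Appendices A.1 and A.2.

### 3.2 Lower bound for admissible sets

**Theorem 3.** *For every admissible $K$, even when only normal matrices are allowed,*

$$\mathcal R_n\ge\max\Big\{e^{-2gn},\ \ e^{-Cn/(\tau^2B)},\ \ c\min\Big(1,\frac{\sigma^2}{\mu^2n}\Big)\Big\}.$$

The middle term is read as zero when $\tau=0$. The first and third terms are classical, and the middle term is the new one. The proof is in Appendix A.3.

## 4 A matching momentum method and its consequences

### 4.1 The method

Let $K$ be admissible. Define

$$\delta_j=\frac{r_j}2,\qquad m_j=\frac14\left(\frac{B_j^{1/5}}{\sum_iB_i^{1/5}}+\frac{2^{-j/5}}{\sum_i2^{-i/5}}\right),\qquad \psi(w)=w\Big(1-\sum_{j=0}^J\frac{m_j\delta_j(1-w)}{1-(1-\delta_j)w}\Big).$$

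The function $\psi$ increases from $0$ to $1$ on $[0,1]$. Let $\varrho$ solve $\psi(\varrho)=e^{-g/2}$. Given an integer $T$, define real coefficients $\alpha_t$ and averaging weights $\beta_t$ by

$$Z(w)=f\big(e^{-g/2}\psi(\varrho w)\big),\qquad \sum_{t\ge1}\alpha_tw^t=-\frac1{Z(w)},\qquad \sum_t\beta_tw^t=w^T\Big(\frac{1-w^T}{T(1-w)}\Big)^6 .$$

Start at $x_0=0$, and let $\bar F_i$ be the average of $b$ fresh evaluations at $x_i$. The method is

$$x_t=x_0-\sum_{i<t}\alpha_{t-i}\bar F_i\quad(t<7T),\qquad \hat x=\sum_t\beta_tx_t .\tag{4}$$

With $\psi(w)=w$, this recursion would be the fixed-point iteration for a disc and the heavy ball method for an interval. The weight $m_j$ adds damping at time scale $1/r_j$. The total $\sum_jm_j=1/2$ is bounded, so the damping costs only a constant factor in speed.

**Theorem 4.** *If $T\ge1/g$ and $b\ge C\tau^2gB^+$, then method (4) uses at most $7bT$ samples and satisfies*

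$$\mathbb E\|\hat x-x^*\|^2\le C\Lambda e^{-cgT}+\frac{C\sigma^2}{\mu^2bT}$$

*on every instance.*

The proof is in Appendix B. Take $T=\lceil Cg^{-1}\log(\Lambda/\varepsilon)\rceil$ and $b=1+\lceil C\tau^2gB^++C\sigma^2/(\mu^2\varepsilon T)\rceil$. Together with Theorem 3, this gives our main result.

**Corollary 5.** *For every admissible $K$ and every $\varepsilon$ below a universal constant,*

$$c\Big[\Big(\frac1g+\tau^2B\Big)\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon}\Big]\ \le\ n(\varepsilon)\ \le\ C\Big[\Big(\frac1g+\tau^2B^+\Big)\log\frac\Lambda\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon}\Big].$$

By Lemma 9 below, $1/g+\tau^2B$ is comparable to the quantity $N$ in (1).

The method uses $O(g^{-1}\log(\Lambda/\varepsilon))$ sequential rounds at every noise level. Theorem 3 with $\sigma=\tau=0$ and $k=b$ shows that $\log(1/\varepsilon)/(2g)$ rounds are necessary, whatever the batch size.

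### 4.2 Consequences for spectra in the right half-plane

**Corollary 6.** *If $K$ is admissible and lies in $\{\operatorname{Re}z\ge0\}$, then for $\varepsilon$ as in Corollary 5 and with universal constants,*

$$n(\varepsilon)\asymp\Big(\frac1g+\frac{\tau^2}{\mu^2}\Big)\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon}.$$

For such a shape, all the acceleration available with exact evaluations survives the noise. This covers, for example, the ellipses of Azizian et al. (2020). The proof is in Appendix C.1.

### 4.3 Consequences for sectors, games and nonmonotone operators

We consider three classes, with $\kappa=L/\mu$ sufficiently large.

- The *sector* is $K=\{\mu\le|z|\le L,\ |\arg z|\le\theta\}$ with $0\le\theta<\pi$. Put $a=\pi/(2\pi-2\theta)$.
- The *crescent* is the closed unit disc minus the open disc with diameter $(-1-\delta,\mu)$. Here $\mu\le1/2$ and $\delta$ is sufficiently small.
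- A *bilinear game* has a square coupling matrix with singular values in $[\mu,L]$, and $\hat F$ is the gradient field of a sampled payoff that is affine in each player's variable.

**Proposition 7.** *For each row of Table 1 and small $\varepsilon$, we have $n(\varepsilon)\asymp N\log(1/\varepsilon)+\sigma^2/(\mu^2\varepsilon)$. For the crescent we require $\varepsilon\le\delta$. For sectors the constants depend on $\theta$.*

| Class | $N$ with exact evaluations | $N$ with noise |
|---|---|---|
| Sector, $\theta<3\pi/4$ | $\kappa^a$ | $\kappa^a+\tau^2/\mu^2$ |
| Sector, $\theta>3\pi/4$ | $\kappa^a$ | $\kappa^a(1+\tau^2/L^2)$ |
| Crescent | $\dfrac1{\delta\mu}$ | $\dfrac1{\delta\mu}+\dfrac{\tau^2}{\mu^2}+\dfrac{\tau^2}{\delta^{3/2}\mu}$ |
| Bilinear game | $\kappa$ | $\kappa+\tau^2/\mu^2$ |

*Table 1: Optimal coefficient of $\log(1/\varepsilon)$. The proof is in Appendix C.2.*

**Sectors.** For $\theta<\pi/2$ we have $a<1$, so $\kappa^a$ improves polynomially on the term $\kappa$ obtained from strong monotonicity. The upper bound applies to on-policy linear temporal difference learning with discount $\gamma$ and independent samples. There $v^*Av=\|V\|^2-\gamma\langle V,\mathsf PV\rangle$, where $V$ is the value function with weights $v$ and the transition operator $\mathsf P$ has norm one in the stationary inner product. The numerical range therefore lies in a sector with $\theta=\arcsin\gamma$.

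**Cohypomonotone operators.** A normal matrix with spectrum in the crescent satisfies $\|A\|\le1$ and $\langle Av,v\rangle\ge-\rho\|Av\|^2$, where $\rho=1/(1+\delta)$. Take $\mu=2\Delta$. Then any method that reaches mean squared residual $\Delta^2$ on all $1$-Lipschitz, $\rho$-cohypomonotone equations needs

$$\Omega\Big(\frac1{(1-\rho)\Delta}+\frac{\tau^2}{\Delta^2}+\frac{\tau^2}{(1-\rho)^{3/2}\Delta}\Big)$$

samples. For fixed $\tau$ and $\Delta$, the last term eventually exceeds even the product of the first two as $\rho\to1$.

### 4.4 Exact minimax risk for contractions

**Theorem 8.** *Let $\sigma=0$ and $0<\gamma<1$, and replace (2) by $\|I-A\|\le\gamma$. Then for all $n$ and $k$,*

$$\mathcal R_n=\begin{cases}(\gamma^2+\tau^2)^n&\text{if }\tau^2\le\gamma(1-\gamma),\\[4pt] \Big(\dfrac{\tau^2}{(1-\gamma)^2+\tau^2}\Big)^n&\text{otherwise.}\end{cases}$$

*This risk is attained by $x_t=x_{t-1}-\eta\hat F_t(x_{t-1})$ with $x_0=0$ and $\eta=\min\{1,(1-\gamma)/((1-\gamma)^2+\tau^2)\}$.*

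On this class, momentum, adaptivity and multiple queries per sample give no worst-case improvement at all. The proof is in Appendix C.3.

## 5 Discussions

### 5.1 What remains open

The gap between $B$ and $B^+$ can be as large as $(J+1)^5$. It has this order for the critical sector $\theta=3\pi/4$, where we do not determine the logarithmic factor. Theorem 1 allows disconnected sets, but Theorem 4 handles them only through a connected superset. Method (4) stores all its past evaluations, and we have not tried to reduce its memory.

### 5.2 The role of the transpose

The extra terms for wide sectors and crescents come from the lack of access to $A^\top$. If transposed products with the same noise level are available, one can solve the bilinear game $y^\top A(x-x^*)$ and recover the last row of Table 1. These extra terms therefore concern general operator equations. They do not apply to quadratic zero-sum games, whose symmetric Hessian provides the transpose.

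## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Theorem 1

**A least favourable spectrum.** Write $Y_t=\lambda+\tau\zeta_t$. The objective defining $\mathcal V_n$ is convex in $P$, and the probability measures on $K$ form a compact convex set. By Sion's minimax theorem, there is a law $\nu$ for $\lambda$ under which $\mathbb E|P(Y)|^2\ge\mathcal V_n$ for all allowed $P$.

This expectation depends only on the moments $\int\lambda^i\bar\lambda^{i'}d\nu$ with $i,i'\le n$. By Carathéodory's theorem, we may assume that $\nu$ has $q\le(n+1)^2+1$ atoms $\lambda_i$, with masses $\nu_i>0$.

Let $\mathcal M_t$ be the span of the products $\prod_{i\in S}Y_i$ over nonempty $S\subseteq\{1,\dots,t\}$. In the space $L^2$ of functions of $(\lambda,\zeta)$,

$$\operatorname{dist}(1,\mathcal M_n)^2\ge\mathcal V_n.\tag{5}$$

**The instances.** Let $m$ be a large even integer. View the elements of $\mathcal H=\mathbb C^q\otimes\mathbb C^m$ as matrices with $q$ rows. Put $D=\operatorname{diag}(\lambda_i)$ and $y^*=(\sqrt{\nu_i})_i\otimes u_0$, where $u_0$ is a unit vector.

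Let $U$ be a Haar unitary on $\mathcal H$. Let $O_1,\dots,O_n$ be independent Hermitian matrices on $\mathbb C^m$, each with a Haar eigenbasis and with eigenvalues $\pm1$ in equal numbers. Set

$$A=U(D\otimes I)U^*,\qquad A_t=U(D\otimes I+\tau I\otimes O_t)U^*,\qquad x^*=Uy^*.$$

Identify $\mathcal H$ with $\mathbb R^{2qm}$. Then $A$ is real and normal, with spectrum in $K\cup\bar K=K$. Since $\mathbb EO_t=0$ and $O_t^2=I$, each fixed $U$ gives an instance of the stated form. It suffices to bound the risk averaged over $U$, for a fixed seed of the algorithm.

**Revealing $U$.** We generate $U$ gradually and keep a subspace $W$, initially zero, on which it has been revealed. By invariance of Haar measure, given the past, $U$ is a uniformly random isometry from $W^\perp$ to $(UW)^\perp$.

When the algorithm chooses a point $x$, we generate the preimage of its component orthogonal to $UW$. To do so, we project a fresh standard Gaussian vector of $\mathcal H$ onto $W^\perp$ and rescale it. We then add $U^*x$ to $W$. To answer the query, we add the *hidden response*

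$$(D\otimes I+\tau I\otimes O_t)(U^*x-y^*)$$

to $W$ and reveal its image under $U$. The output $\hat x$ is treated as one more chosen point. Thus $W$ always lies in the span of the Gaussian vectors and hidden responses generated so far.

**Transfer to the scalar problem.** We maintain a subspace $R\subset\mathbb C^m$ and a linear map $\iota$ from $R$ to functions of the signs. Initially $R=\operatorname{span}(u_0)$ and $\iota u_0=1$. We enlarge $R$ to $R+R'$ in two situations.

1. When a Gaussian vector is drawn, $R'$ is its row space, and $\iota=0$ on $R'$.
2. When all queries of step $t$ have been chosen, let $R''\subseteq R$ be spanned by the rows of their errors $U^*x-y^*$. Put $R'=O_tR''$ and $\iota(O_tu)=\zeta_t\,\iota u$ for $u\in R''$.

For each enlargement let $\chi=\|\Pi_R\Pi_{R'}\|$, where $\Pi$ denotes orthogonal projection. Let $X$ be the sum of all these numbers.

Suppose that $X<1$. Then each sum $R+R'$ is direct, so $\iota$ is well defined. In both situations $\iota(R)\perp\iota(R')$, because functions in $\iota(R)$ do not yet involve $\zeta_t$. The norm of $\iota$ on $R'$ is at most its norm on $R$. Since

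$$\|u+u'\|^2\ge(1-\chi)(\|u\|^2+\|u'\|^2)\qquad(u\in R,\ u'\in R'),$$

each enlargement multiplies $\|\iota\|^2$ by at most $1/(1-\chi)$. At the end, $\|\iota\|^{-2}\ge1-X$.

Define $\mathcal I:\mathbb C^q\otimes R\to L^2$ by $(\mathcal Iy)(\lambda_i,\cdot)=\iota(y_i)/\sqrt{\nu_i}$, where $y_i$ is row $i$ of $y$. Then $\|\mathcal I\|=\|\iota\|$ and $\mathcal Iy^*=1$. The map $\mathcal I$ sends each Gaussian vector to zero. It sends a hidden response of step $t$ to $Y_t(\mathcal IU^*x-1)$. By induction, $\mathcal IW\subseteq\mathcal M_t$ after step $t$, and $\mathcal IU^*\hat x\in\mathcal M_n$. By (5),

$$\|\hat x-x^*\|^2=\|U^*\hat x-y^*\|^2\ge(1-X)\mathcal V_n .$$

This inequality also holds trivially when $X\ge1$.

**The size of $X$.** There are at most $3kn$ enlargements, and $\dim R\le4qkn$ throughout. We bound $\chi$ by the Frobenius norm.

In situation 1, $R'$ is a uniform $q$-dimensional subspace independent of $R$. Hence $\mathbb E\chi^2\le4q^2kn/m$.

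In situation 2, $O_t$ is independent of $R$ and $R''$. For a unit vector $u$, the variable $(1+\langle u,O_tu\rangle)/2$ has law $\mathrm{Beta}(m/2,m/2)$, so $\mathbb E\langle u,O_tu\rangle^2=1/(m+1)$. For a unit vector $u'\perp u$, symmetry gives $\mathbb E|\langle u',O_tu\rangle|^2\le1/(m-1)$. We sum over an orthonormal basis of $R$ that extends one of $R''$.

In both situations $\mathbb E\chi^2\le(4qkn)^2/(m-1)$. Therefore $\mathbb EX\le12qk^2n^2/\sqrt{m-1}$, which is at most $\eta$ for polynomially large $m$. ∎

### A.2 Proof of Corollary 2

Choose $P$ with $\mathbb E|P(Y)|^2\le\varepsilon$ for each fixed $\lambda\in K$, and set $p(z)=P(z,\dots,z)$. Then $p(0)=1$. Also $p(\lambda)=\mathbb EP(Y)$, so $|p|^2\le\varepsilon$ on $K$.

For $\tau>0$, consider the complex likelihood ratios $\ell_t=1+(z-\lambda)\zeta_t/\tau$. They satisfy

$$\mathbb E\ell_t=1,\qquad \mathbb E\ell_tY_t=z,\qquad \mathbb E|\ell_t|^2=1+|z-\lambda|^2/\tau^2 .$$

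Since $P$ is affine in each variable, $p(z)=\mathbb E[P(Y)\prod_t\ell_t]$. Apply the Cauchy–Schwarz inequality with $\lambda$ a nearest point of $K$ to $z$. ∎

### A.3 Proof of Theorem 3

For $\lambda\in K$ and $\operatorname{Re}s>0$, let $D_\lambda(s)=|f(e^{-s})-\lambda|$. The following distortion estimate is also used in Appendix B.

**Lemma 9.** *If $0<r\le1$, $|s|\le15r$ and $x=\operatorname{Re}s>0$, then*

$$c\,(x/r)^2\le D_\lambda(s)/D_\lambda(r)\le C\,(r/x)^2 .$$

We first deduce the theorem. If $\mathcal V_n\ge1$, the first two bounds are immediate. Otherwise fix $\varepsilon\in(\mathcal V_n,1)$ and take $p$ from Corollary 2.

**First term.** The function $\log|p|-nG$ is subharmonic and bounded above outside $K$. Its boundary values are at most $\frac12\log\varepsilon$. The maximum principle at $z=0$ gives $\log(1/\varepsilon)\le2gn$.

**Second term.** Let $\tau>0$. Define

$$V(s)=\max\big\{0,\ \log\big(|p(f(e^{-s}))|^2/\varepsilon\big)\big\}\quad\text{for }\operatorname{Re}s>0,$$

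and $V(s)=0$ otherwise. By (3), $V(s)\le n\operatorname{dist}(f(e^{-s}),K)^2/\tau^2$, which tends to zero as $\operatorname{Re}s\downarrow0$. Hence $V$ is continuous and subharmonic on $\mathbb C$. Moreover $V(g)=\log(1/\varepsilon)$.

Fix $j$, and put $r=r_j$ and $E=nd_j^2/\tau^2$. Lemma 9, with $\lambda$ nearest to $z_j$, gives

$$V(s)\le CE\,(r/\operatorname{Re}s)^4\qquad\text{for }|s|\le4r,\ \operatorname{Re}s>0.\tag{6}$$

We remove the singular factor by an argument in the style of Domar (1957). Let $s_1$ maximize $(1-|s|/(4r))^4V(s)$ over $|s|\le4r$. We may assume that the maximum is positive. Put $h=1-|s_1|/(4r)$.

On the disc of radius $2rh$ about $s_1$ we have $V\le16V(s_1)$. The strip $0<\operatorname{Re}s<rh/16$ covers at most a fraction $1/(16\pi)$ of this disc. Outside the strip, either $V=0$ or (6) applies. The mean value inequality yields

$$V(s_1)\le V(s_1)/\pi+CEh^{-4}.$$

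Thus $h^4V(s_1)\le CE$, and so $V\le CE$ on $|s|\le2r$.

Now consider the half-disc $\{|s|<2r,\ \operatorname{Re}s>0\}$. The function $V$ vanishes on its diameter. Its arc has harmonic measure $(4/\pi)\arctan(g/(2r))$ from the point $g$. Therefore

$$\log(1/\varepsilon)=V(g)\le CE\,\frac gr=\frac{Cn}{\tau^2B_j}.$$

Choose $j$ with $B_j=B$. Letting $\varepsilon\downarrow\mathcal V_n$ and applying Theorem 1 proves the first two bounds.

**Third term.** On $\mathbb C=\mathbb R^2$, let $A$ be multiplication by a point of $K$ of modulus $\mu$. Add complex Gaussian noise of variance $\sigma^2$, common to all queries of a step. Each sample then reveals only one Gaussian observation of $x^*$, with variance $\sigma^2/\mu^2$. Le Cam's two-point bound, at separation $c\min\{1,\sigma/(\mu\sqrt n)\}$, gives the claim. ∎

**Proof of Lemma 9.** The function $F=1/(f-\lambda)$ is holomorphic and injective on the unit disc, with $F(0)=0$. Every such function satisfies $|wF'(w)/F(w)|\le(1+|w|)/(1-|w|)$ (Duren, 1983, Chapter 2). Consequently

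$$|\nabla\log D_\lambda(s)|\le\coth(x/2)\le1+2/x .$$

Integrate vertically from $r$ to $r+\mathrm i\operatorname{Im}s$, and then horizontally to $s$. The total change in $\log D_\lambda$ is at most $C+2|\log(x/r)|$. Since $x\le15r$, both inequalities follow. ∎

## Appendix B. Proof of Theorem 4

We begin with elementary properties of $\psi$. Put

$$h_j(w)=\frac{\delta_jw}{1-(1-\delta_j)w},\qquad u_j=1-h_j=\frac{1-w}{1-(1-\delta_j)w}.$$

Then

$$\frac{\psi(w)}w=\frac12+\sum_jm_j(1-\delta_ju_j),\qquad 1-\psi(w)=(1-w)\Big(1+\sum_jm_jh_j\Big).\tag{7}$$

On $|w|\le1$ we have $|h_j|\le1$, and hence $|1-\delta_ju_j|^2\le1-\delta_j(1-\delta_j)|u_j|^2$. Since $\delta_j\le1/2$, it follows that

$$|\psi(w)|\le|w|\Big(1-\frac14\sum_jm_j\delta_j|u_j(w)|^2\Big).\tag{8}$$

In particular $\varrho\ge e^{-g/2}$. The second identity in (7), at $w=\varrho$, gives $g/5\le1-\varrho\le g/2$.

Define the matrix power series

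$$Q(w)=(Z(w)I-A)^{-1}=\sum_{t\ge1}Q_tw^t,\qquad P(w)=\frac{Z(w)Q(w)}{1-w}=\sum_{t\ge0}P_tw^t .$$

Both are holomorphic on a neighbourhood of $|w|\le1/\varrho$. Indeed, $Z$ avoids $K$ there by (8), we have $ZQ=I+AQ$, and $Z(1)=0$. Set $Q_t=0$ for $t\le0$.

Let $e_t=x_t-x^*$ and $\xi_t=\bar F_t-Ae_t$. In generating functions, (4) reads $e=e_0/(1-w)+(Ae+\xi)/Z$. Solving for $e$ gives

$$e_t=P_te_0+\sum_{i<t}Q_{t-i}\xi_i .\tag{9}$$

The $\xi_i$ are martingale differences, and $\mathbb E\|\xi_i\|^2\le(\sigma^2+\tau^2\mathbb E\|e_i\|^2)/b$.

**Lemma 10.** *Let $\Gamma=C_0gB^+$ for a sufficiently large universal $C_0\ge1$, and let $\phi_t=\min\{1,\varrho^{2(T-t)}\}$. For every vector $v$ and every $i\ge0$:*

*(a)* $\sum_t\varrho^{-2t}\|Q_tv\|^2\le\Gamma\|v\|^2$;

*(b)* $\sum_t\varrho^{-2t}\|P_tv\|^2\le C\Lambda g^{-1}\|v\|^2$;

*(c)* $\big\|\sum_t\beta_tQ_{t-i}\big\|^2\le C\phi_i/(\mu T)^2$.

We first deduce the theorem, taking $b\ge2\Gamma\tau^2$. Let $S=\sum_{t<7T}\phi_t\mathbb E\|e_t\|^2$. The weights satisfy $\phi_t\le\varrho^{2T-2t}$, and $\phi_t\le\varrho^{-2(t-i)}\phi_i$ for $t\ge i$. By (9), orthogonality of martingale differences, and parts (a) and (b),

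$$S\le C\Lambda\varrho^{2T}/g+(\Gamma/b)(7T\sigma^2+\tau^2S).$$

Since $\Gamma\tau^2/b\le1/2$, we obtain $S\le C\Lambda\varrho^{2T}/g+14T\Gamma\sigma^2/b$. Using $\Gamma\ge g/\mu^2$,

$$\frac{\tau^2S}b\le\frac S{2\Gamma}\le\frac{C\Lambda\mu^2\varrho^{2T}}{g^2}+\frac{7T\sigma^2}b .\tag{10}$$

The weights $\beta_t$ are nonnegative, sum to one, are at most $1/T$, and vanish for $t<T$. Hence (9), Jensen's inequality, and parts (b) and (c) give

$$\mathbb E\|\hat x-x^*\|^2\le\frac{C\Lambda\varrho^{2T}}{gT}+\frac C{\mu^2T^2}\cdot\frac{7T\sigma^2+\tau^2S}b .$$

Substitute (10), and use $gT\ge1$ and $\varrho\le e^{-g/5}$. ∎

**Proof of Lemma 10.** For $|\omega|\le\pi$, let $j=j(\omega)$ be the largest index with $r_j\le\max\{g,|\omega|\}$. Then $|\omega|\le2\pi r_j$, so the frequencies with index $j$ have measure at most $4\pi r_j$.

Let $w=|w|e^{\mathrm i\omega}$ with $|w|\in\{\varrho,1\}$. Write $e^{-g/2}\psi(w)=e^{-s}$, where

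$$s=\frac g2-\log|w|-\mathrm i\omega-\log\Big(1-\sum_im_i\delta_iu_i(w)\Big).$$

Since $|\delta_iu_i|\le\min\{1,|1-w|\}$ and $\sum_im_i=1/2$, the last logarithm has modulus at most $|1-w|$. Together with (8), this shows that

$$|s|\le\tfrac32g+2|\omega|\le15r_j,\qquad \operatorname{Re}s\ge g/2 .\tag{11}$$

If $|w|=1$, we also have $\operatorname{Re}s\ge m_jr_j/16$. For $j=0$ this follows from (11). For $j\ge1$ we have $|1-w|\ge2|\omega|/\pi\ge\delta_j$, so

$$|u_j|^2=\frac{|1-w|^2}{\delta_j^2+(1-\delta_j)|1-w|^2}\ge\frac12,$$

and the claim follows from (8). Lemma 9 now yields

$$|Z(e^{\mathrm i\omega}/\varrho)-\lambda|\ge c\,m_j^2\,|z_j-\lambda|\qquad\text{for all }\lambda\in K.\tag{12}$$

*Part (a).* Apply Parseval's identity on the circle of radius $1/\varrho$, followed by (2) and (12). The sum is at most

$$C\sum_j\frac{r_j}{m_j^4d_j^2}\,\|v\|^2=Cg\sum_j\frac{B_j}{m_j^4}\,\|v\|^2\le CgB^+\|v\|^2 .$$

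The last step uses $m_j\ge B_j^{1/5}/(4\sum_iB_i^{1/5})$.

*Part (b).* On the same circle, (2), (12) and $|\lambda|\le|z_j|+|z_j-\lambda|$ give

$$\|ZQ\|\le1+\max_{\lambda\in K}\frac{|\lambda|}{|Z-\lambda|}\le Cm_j^{-2}\sqrt\Lambda .$$

Also $|1-e^{\mathrm i\omega}/\varrho|^2\ge(1-\varrho)^2+\varrho|1-e^{\mathrm i\omega}|^2\ge cr_j^2$. By Parseval's identity, the sum is at most $C\Lambda\sum_jm_j^{-4}r_j^{-1}\|v\|^2$. Since $m_j\ge c2^{-j/5}$, this is at most $C\Lambda g^{-1}\|v\|^2$.

*Part (c).* By (11) and two applications of Lemma 9,

$$D_\lambda(s)\ge c4^{-j}D_\lambda(r_j)\ge c16^{-j}D_\lambda(g)\ge c16^{-j}\mu .$$

Since $T\ge1/g$, we have $2^j\le1+T|\omega|$. So for $\vartheta\in\{\varrho,1\}$,

$$\|Q(e^{\mathrm i\omega}/\vartheta)\|\le C\mu^{-1}(1+T|\omega|)^4 .$$

The definition of $\beta_t$ gives $|\sum_t\beta_t\vartheta^te^{-\mathrm it\omega}|\le C\vartheta^T(1+T|\omega|)^{-6}$. Cauchy's formula for $Q_{t-i}$ on the circle of radius $1/\vartheta$ therefore yields

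$$\Big\|\sum_t\beta_tQ_{t-i}\Big\|\le\frac{C\vartheta^{T-i}}\mu\int_{-\pi}^{\pi}\frac{d\omega}{(1+T|\omega|)^2}\le\frac{C\vartheta^{T-i}}{\mu T}.$$

Take $\vartheta=\varrho$ for $i\le T$, and $\vartheta=1$ otherwise. ∎

## Appendix C. Proofs for Specific Classes

### C.1 Proof of Corollary 6

For $z\le0$ we have $\operatorname{dist}(z,K)\ge(z^2+\mu^2)^{1/2}$, so $\Lambda\le4$.

The function $G$ is positive and harmonic on the disc $|z|<\mu$ and on the open left half-plane. Harnack's inequality in the disc gives $G(z)\le3g$ for $|z|\le\mu/2$. In the half-plane it then gives $G(z)\le6g|z|/\mu$ for $z\le-\mu/2$.

Hence $2^j\le6d_j/\mu$, which means $B_j\le36\cdot2^{-j}\mu^{-2}$. Thus $B^+\le C\mu^{-2}\le CB$, and Corollary 5 applies. ∎

### C.2 Proof of Proposition 7

If $K\subset\{|z|\le L\}$, then $G(z)\ge\log(|z|/L)$. It therefore suffices to estimate $G$ on $[-eL,0]$, which contains every $z_j$.

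**Sectors.** Constants may depend on $\theta$. For $z\le0$ we have $\operatorname{dist}(z,K)\asymp|z|+\mu$, so $\Lambda\le C$. We claim that

$$G(z)\asymp\big((|z|+\mu)/L\big)^a\qquad\text{on }[-eL,0].\tag{13}$$

For the lower bound, $G$ dominates the Green function of the full sector $\{|z|\le L,\ |\arg z|\le\theta\}$. The map $(-z/L)^a$ straightens the corner of its complement at the origin. Hopf's lemma then gives $G(z)\ge c(|z|/L)^a$. Harnack's inequality on $|z|<\mu$ covers the range $|z|\le\mu/2$.

For the upper bound, let $M(r)=\max_{|z|=r}G$. This function is nondecreasing because $G$ is subharmonic. Also $M(eL)\le C$, because $K\supset[L/2,L]$. Fix $r\in[\mu,L]$. Outside $K$, the region $r<|z|<L$ is an annular sector on whose straight sides $G$ vanishes. Bounding the harmonic measures of its two arcs through the same power map gives

$$G(z)\le2M(L)(|z|/L)^a+2M(r)(r/|z|)^a .$$

If $4^{1/a}r<L$, take $|z|=4^{1/a}r$. This yields $M(r)\le C(r/L)^a+M(r)/2$, and so $M(r)\le C(r/L)^a$. For larger $r$ the same bound follows from $M(eL)\le C$. This proves (13).

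It follows that $1/g\asymp\kappa^a$ and $B_j\asymp\mu^{-2}2^{j(1-2/a)}$. For $\theta<3\pi/4$ we have $a<2$, so $B^+\asymp B\asymp\mu^{-2}$. For $\theta>3\pi/4$ we have $a>2$, so $B^+\asymp B\asymp\kappa^a/L^2$.

**Crescent.** The two boundary circles meet at points $x_\circ\pm\mathrm iy_\circ$, where

$$1+x_\circ=\frac{\delta(1+\mu)}{1+\delta-\mu},\qquad y_\circ\asymp\sqrt\delta .$$

For $z\le0$, put $h=|z-x_\circ|+y_\circ$. The nearest point of $K$ is either $\mu$ or a corner, so $\operatorname{dist}(z,K)\asymp\min\{|z|+\mu,h\}$.

The map $(z-x_\circ+\mathrm iy_\circ)/(z-x_\circ-\mathrm iy_\circ)$ sends a real $z$ to the point of the unit circle with argument

$$\varphi(z)=2\operatorname{arccot}\big((z-x_\circ)/y_\circ\big)\in(0,2\pi).$$

It sends the complement of $K$ to the sector between the arguments $\varphi(\mu)$ and $2\pi+\varphi(1)$, with $\infty$ at argument $2\pi$. Map this sector to the upper half-plane by a rotation and a power, and let $\alpha(z)$ be the resulting argument. The Green function of the half-plane gives

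$$\tanh\frac{G(z)}2=\frac{\tan(\alpha(z)/2)}{\tan(\alpha(\infty)/2)}.$$

Since $\pi-\alpha(\infty)\asymp y_\circ$, whenever $G(z)\le1$ we obtain

$$G(z)\asymp y_\circ\,\frac{\varphi(z)-\varphi(\mu)}{2\pi+\varphi(1)-\varphi(z)}\asymp\begin{cases}\delta(|z|+\mu)/h&\text{if }x_\circ\le z\le0,\\ h&\text{if }z\le x_\circ.\end{cases}$$

Thus $g\asymp\delta\mu$ and $\Lambda\asymp1/\delta$. On the three ranges $z_j\in[-\frac12,0]$, $z_j\in[x_\circ,-\frac12]$ and $z_j\le x_\circ$, the number $B_j$ is comparable to

$$\frac{\delta^2}{gr_j},\qquad\frac{r_j^3}{g\delta^2},\qquad\frac1{gr_j}$$

respectively. The first sequence decays geometrically from order $\mu^{-2}$. The other two decay geometrically away from $r_j\asymp\sqrt\delta$, where they have order $\delta^{-3/2}\mu^{-1}$. Hence $B^+\asymp B\asymp\mu^{-2}+\delta^{-3/2}\mu^{-1}$.

**Bilinear games.** The matrix of the game is skew-symmetric, with spectrum in the sector $\theta=\pi/2$. This gives the upper bound.

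For the lower bound, apply Theorem 1 to $K=[-L,-\mu]\cup[\mu,L]$. The matrices $A_t$ are then symmetric. Consider the payoff $(u-x^*)^\top A_tv$. Its gradient field $(A_tv,\,-A_t(u-x^*))$ satisfies our noise condition, and it can be computed from $\hat F_t$ at $u$, $v$ and $0$. So the minimax risk for games is at least $\mathcal V_n$.

Inequality (3) at $z=0$ gives $\mathcal V_n\ge e^{-n\mu^2/\tau^2}$. The Green function of this $K$ at the origin equals $\frac12\log\frac{L+\mu}{L-\mu}$, so the first argument of Appendix A.3 gives $\mathcal V_n\ge\big(\frac{L-\mu}{L+\mu}\big)^n$. The term $\sigma^2/(\mu^2\varepsilon)$ follows from the Gaussian example of Appendix A.3 with eigenvalue $\mathrm i\mu$. ∎

### C.3 Proof of Theorem 8

Put $\mu=1-\gamma$. For $0\le\eta\le1$ we have $\|I-\eta A\|\le1-\eta\mu$. Each step therefore multiplies the mean squared error by at most $(1-\eta\mu)^2+\eta^2\tau^2$. The stated step size gives the upper bound.

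For the lower bound, apply Theorem 1 to $K=\{|z-1|\le\gamma\}$. Its instances are normal, so they satisfy $\|I-A\|\le\gamma$.

If $\tau^2\ge\gamma\mu$, inequality (3) at $z=0$ gives $\mathcal V_n\ge(1+\mu^2/\tau^2)^{-n}$. This is the claimed value, and the two formulas agree at $\tau^2=\gamma\mu$.

Otherwise $r=\gamma^2+\tau^2$ is less than $\gamma$. Let $\lambda=1-w$, where $w$ follows the harmonic measure of the circle $|w|=\gamma$ seen from $r$. The mean of any polynomial in $\bar w$ is then its value at $r$. Put $P_*=\prod_t(1-Y_t)$, so that $\mathbb E|P_*|^2=r^n$. For a set $S$ of size $j$,

$$\mathbb E\Big[\overline{P_*}\prod_{t\in S}Y_t\Big]=\mathbb E\big[\bar w^{\,n-j}(\bar w-r)^j\big].$$

This equals $r^n$ for $j=0$ and vanishes for $j\ge1$. Hence $\mathbb E[\overline{P_*}P]=r^n$ for every allowed $P$. The Cauchy–Schwarz inequality gives $\mathbb E|P|^2\ge r^n$, and therefore $\mathcal V_n\ge r^n$. ∎
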